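\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\act}{\mathcal A}
\newcommand{\obs}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\title{Identifiability of Nested Effects Models\\ at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nested Effects Models (NEMs) explain a gene perturbation screen by a
directed graph on the $n$ perturbed genes. Tresch and Markowetz showed
that this graph is identifiable, up to reversals of cycles, if every
single measurement points in the right direction.

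We remove this assumption and determine how much data is needed in its
place. Suppose that every gene has a share of order $1/n$ of the
observables attached to it. First, at every fixed and known noise level,
a polynomial-time algorithm recovers any acyclic graph from $n^{3+o(1)}$
observables, without replicates. Second, the same bound holds, up to
reversals, for graphs with $n^{o(1)}$ feedback edges per gene. Third, the
exponent $3$ is optimal and the bound on feedback cannot be relaxed, while
transitively closed graphs need $\Theta(n^2\log n)$ observables. The best
earlier guarantee known to us comes from noisy population recovery, and
its exponent grows without limit as the noise increases.
\end{abstract}

\section{Introduction}

A perturbation screen silences genes one at a time and records how a
large number of reporters respond. The signaling pathway that connects
the silenced genes is not observed. Nested Effects Models
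\citep{mbs05,mkts07} infer it from the reporters. Each reporter is
attached to one gene, and it responds when this gene or one of its parents
in the pathway graph is silenced.

\paragraph{Noisy screens are not consistent}
\citet{tm08} extended NEMs from transitively closed graphs to all directed
graphs and proved the basic identifiability result for these models
(their Theorems~1 and~3). It applies to \emph{consistent} data, in which
every log likelihood ratio has the correct sign. Such data determine the
matrix of effects, and this matrix determines the graph up to reversals
of cycles.

At a fixed error rate, however, the probability of consistent data
decays exponentially in the number of measurements. Adding reporters
makes the hypothesis harder to meet, although it adds information. We ask
whether the graph is still identifiable when a constant fraction of the
signs is wrong, and how many reporters this takes.

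\paragraph{Statistical analysis of noisy effect patterns}
Later work recast NEMs as Bayesian networks \citep{zft09} and developed
variants for combinatorial perturbations \citep{sb16} and for mixed cell
populations \citep{pb18}. For related binary latent variable models there
are sharp criteria for identifiability from the exact distribution of the
data \citep{gx20,lx26}. We know of no bound in this literature on the
number of reporters that a NEM requires.

The closest quantitative results concern \emph{noisy population recovery}
\citep{drwy12}, where a distribution on a few binary strings is learned
from samples whose bits are flipped with probability $(1-\mu)/2$. A NEM on
$n$ genes with binary data gives such a distribution on $n$ strings.
Following \citet{wy12} and \citet{lz15}, \citet[Theorem~1.1]{dst16} solved
this problem in polynomial time. For NEMs their theorem gives a bound of
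$n^{\tilde O(1/\mu^4)}$ reporters. We replace this exponent by the optimal
value $3$, for every $\mu$, on all acyclic graphs and all graphs with
limited feedback.

\paragraph{Overview of this paper}
Section~\ref{sec:def} defines the model and a measure of feedback.
Section~\ref{sec:inf} describes the noise and explains why a new estimator
is needed. Section~\ref{sec:ident} states the identifiability theorem and
the matching lower bounds. Section~\ref{sec:search} constructs the
estimator and credits the techniques on which it builds.

\section{Definition of the model}\label{sec:def}

We use the terminology of \citet{tm08}. There is a set $\act$ of $n\ge2$
actions (perturbations) and a set $\obs$ of $m$ observables (reporters).
The \emph{actions graph} is a binary $n\times n$ matrix $\Gamma$ with
$\Gamma_{aa}=1$, and $a\to b$ means $\Gamma_{ab}=1$. A map
$\theta:\obs\to\act$, with incidence matrix $\Theta$, attaches the
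observables to the actions. The matrix of effects is $F=\Gamma\Theta$.

We call binary vectors indexed by actions \emph{patterns}. A pattern $x$
is identified with its set of ones, whose size is $|x|$. The pattern of
an observable $s$ is $F_{\cdot s}=\Gamma_{\cdot\theta(s)}$, the set of
parents of $\theta(s)$. Observables may also be attached to a null action,
in which case their pattern is $0$.

The attachments are independent, with unknown probabilities
$Q_{sa}=\PP(\theta(s)=a)$. This includes the case of a fixed map $\theta$.
If an action has no observables, its column of $\Gamma$ does not enter
$F$. Any identifiability statement must therefore exclude such actions.

\begin{defi}
The model has \emph{coverage} $\varepsilon>0$ if
$\frac1m\sum_sQ_{sa}\ge\varepsilon$ for every $a\in\act$.
\end{defi}

\paragraph{Reversals}
Let $a_1\to\dots\to a_l\to a_1$ be a cycle of $\Gamma$. The
\emph{reversal} along this cycle replaces column $a_i$ by column
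$a_{i+1}$, indices modulo $l$, and moves the attachments so that $F$ stays
the same. It preserves the set of columns of $\Gamma$. We call $\Gamma$
acyclic if its only cycles are the loops.

\paragraph{Feedback}
The difficulty of the problem depends on the following directed analogue
of the degeneracy of a graph.

\begin{defi}\label{def:q}
The \emph{feedback degree} of $\Gamma$ is the least $q$ for which the
actions can be ordered so that every action $a$ has at most $q$ edges
$a\to b$ with $b$ not later than $a$. The loop at $a$ is counted.
\end{defi}

Acyclic graphs have $q=1$, however dense they are. A single cycle has
$q=2$. The feedback degree is at most the largest out-degree, and at most
the size of the largest strongly connected component.

\section{Inference of the actions graph}\label{sec:inf}

\paragraph{Signal}
Given $\theta$, the measurements $D_{as}$ are independent, and $D_{as}$
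follows one of two known laws according to whether $F_{as}$ is $0$ or $1$.
The laws may vary with $(a,s)$. They define the log likelihood ratio
$R_{sa}$ used by Tresch and Markowetz. We use only its sign
$Y_{as}=\mathbf 1\{R_{sa}>0\}$ and the rates
\[
\alpha_{as}=\PP(Y_{as}=1\mid F_{as}=0),\qquad
\beta_{as}=\PP(Y_{as}=1\mid F_{as}=1).
\]
The difference $\beta_{as}-\alpha_{as}$ is the total variation distance
between the two laws.

\begin{defi}
The data have \emph{signal} $\mu>0$ if $\beta_{as}-\alpha_{as}\ge\mu$ for
all $a,s$. They are \emph{symmetric binary} if $D_{as}$ is $F_{as}$
flipped with probability $(1-\mu)/2$.
\end{defi}

Data with signal $1$ are consistent. For small $\mu$, almost half of the
signs may be wrong.

\paragraph{Likelihood}
For $\mu<1$, joint maximization of the likelihood over $\Gamma$ and
$\Theta$ can fail even as $m\to\infty$. Take symmetric binary data with
error rate $\alpha$, two actions without an edge, and $Q_{s2}=\pi$,
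$Q_{s1}=1-\pi$, where $0<\pi<\alpha$. Joint maximization minimizes the
mean Hamming distance from $Y_{\cdot s}$ to the nearest column of the
graph. For the true graph this mean tends to $2\alpha(1-\alpha)$. For the
graph $1\to2$ it tends to $\alpha+\pi(1-2\alpha)$, which is smaller.

\paragraph{Weights}
We therefore do not try to attach individual observables. For
$J\subseteq\act$ and $x\in\{0,1\}^J$, define the \emph{weight}
\[
\omega(x)=\frac1m\sum_{s\in\obs}\PP\big(F_{\cdot s}|_J=x\big).
\]
A nonzero $x$ has weight at least $\varepsilon$ if it is the restriction
of a column of $\Gamma$, and weight $0$ otherwise. Our estimator finds the
columns by estimating weights.

\section{Model identifiability}\label{sec:ident}

The following theorem is our main result. Proofs are collected in the
appendix.

\begin{thm}\label{thm:main}
For every $\mu\in(0,1]$ there is a constant $C$ with the following
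property. Consider a NEM with feedback degree $q$, coverage $\varepsilon$
and signal $\mu$. Let $0<\delta\le1/2$ and
\begin{equation}\label{eq:main}
m\ \ge\ \frac{n}{\varepsilon^2}\,
\exp\!\Big(C\sqrt{\log n\,\log 2q}\Big)\,\log\frac1\delta .
\end{equation}
With probability at least $1-\delta$, the search of
Section~\ref{sec:search} finds the set of columns of $\Gamma$ in time
polynomial in $m$. On this event, if no two actions have the same parents,
it returns a graph that arises from $\Gamma$ by disjoint reversals. If
$\Gamma$ is acyclic, it returns $\Gamma$.
\end{thm}

The search is given $\varepsilon,\delta,\mu$ and the error rates. It needs
neither $q$ nor $Q$ nor an order of the actions. Elementary operations on
real numbers are counted at unit cost. If $q=n^{o(1)}$, the exponential
in \eqref{eq:main} is $n^{o(1)}$, and for large $n$ the exponent of the
running time does not depend on $\mu$ either.

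To see how sharp this is, consider symmetric binary data and a class of
graphs in which no two actions have the same parents. Let $m^*$ be the
least $m$ for which some estimator, efficient or not, finds $\Gamma$ up to
reversals with probability at least $3/4$, for every $\Gamma$ in the class
and every $Q$ with coverage $\varepsilon$.

\begin{thm}\label{thm:lower}
Let $n\ge6$, $\varepsilon\le1/(n+1)$, $0<\mu<1$ and
$\kappa=(1-\mu)/(1+\mu)$.
\begin{enumerate}
\item[(a)] For acyclic graphs, $m^*\ge\kappa^9n/(16\varepsilon^2)$.
\item[(b)] For transitively closed graphs,
\[
\frac{\kappa^5\log n}{4\varepsilon^2}\ \le\ m^*\ \le\
\left\lceil\frac{8\log(8n^2)}{\mu^4\varepsilon^2}\right\rceil .
\]
\item[(c)] If $\mu\le1/2$ and $2\le q\le n/2$, then for graphs of feedback
degree at most $q$ we have $m^*\ge n\,q^{\log_2(1/(2\mu))}$.
\end{enumerate}
\end{thm}

Part (a) matches Theorem~\ref{thm:main}. The other two parts are
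elementary and serve for comparison. The upper bound in (b) tests pairs of
actions, in the spirit of the pairwise inference of \citet{mkts07}. Part
(c) adapts the standard example of even and odd parity.

\begin{cor}\label{cor}
Fix $c\in(0,1)$, put $\varepsilon=c/n$, and let $n\to\infty$. For every
$\mu\in(0,1)$, transitively closed graphs have $m^*=\Theta(n^2\log n)$ and
acyclic graphs have $m^*=n^{3+o(1)}$. Graphs of feedback degree at most
$q_n$ have $m^*=n^{3+o(1)}$ for all $\mu\in(0,1)$ if and only if
$q_n=n^{o(1)}$.
\end{cor}

\section{Actions graph search}\label{sec:search}

In an acyclic graph, a sink occurs in only one column. One would like to
read off this column, subtract its contribution from the data, and repeat.
The obstacle is that the errors in the subtracted weights accumulate.
Back substitution multiplies them by entries of $\Gamma^{-1}$, which can
be exponentially large. We replace this triangular system by a diagonally
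dominant one, at the cost of a variance of $n^{1+o(1)}$.

From now on, constants, including those in $O(\cdot)$, depend only on
$\mu$. Put $B=\lceil10/\mu\rceil$.

\paragraph{Three copies of the data}
The first step is an instance of the cloning procedure of \citet{bbh19}.

\begin{lem}\label{lem:clone}
From $Y_{as}$ and independent random numbers one can generate variables
$U_{as},V_{as},W_{as}$ which, given $F_{as}$, are independent, take the
values $(1\pm B)/2$, and have mean $F_{as}$.
\end{lem}

The joint law of the $3n$ variables of one observable is determined by its
pattern $x$. We denote it by $\PP_x$, with expectation $\E_x$, and drop the
index $s$. A \emph{statistic} is a function of these variables.

\paragraph{Detecting the zero pattern}
The next lemma combines three known devices. Large patterns are removed by
the filter of \citet{lz15}. Small patterns are handled by a symmetric
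polynomial of which only the relevant monomials are kept, as in
\citet{dst16}. The polynomial is modeled on the small-error approximations
of the OR function by \citet{kls96} and \citet{bcwz99}. For our purpose it
is essential that the second moment is linear in $N$.

\begin{lem}\label{lem:zero}
There is a constant $C_0$ with the following property. Let
$I\subseteq\act$ and $\cZ'\subseteq\cZ\subseteq\{0,1\}^I$, with $0\in\cZ$
and $|\cZ|\le L$. For an integer $k\ge2$ put
\[
\rho=\lceil C_0(k+\log L)\rceil,\qquad
\Lambda=\exp\big(10\sqrt{2B\rho k}\,\big),
\]
and let $N$ be the number of $z\in\cZ'\cup\{0\}$ with $|z|\le\rho$. Then
there is a statistic $H$, depending only on $(U_a,V_a)_{a\in I}$, such that
$|H|\le L\Lambda$ and
\begin{enumerate}
\item[(a)] $1/2\le\E_0H\le1$;
\item[(b)] $|\E_zH|\le2^{1-k}|z|^{-2}$ for nonzero $z\in\cZ'$;
\item[(c)] $\E_zH^2\le N\Lambda^2$ for $z\in\cZ$ with $|z|\le\rho$;
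\item[(d)] $\E_zH^2\le4^{-k}|z|^{-4}$ for $z\in\cZ$ with $|z|>\rho$.
\end{enumerate}
\end{lem}

\paragraph{Leaders}
Let $K=(b_1,\dots,b_r)$ be a list of distinct actions in a set
$J\subseteq\act$. The \emph{leader} of $x\in\{0,1\}^J$ is the first $b_t$
with $x_{b_t}=1$, if there is one. For $2\le w\le2n$, call
$\cY\subseteq\{0,1\}^J$ a \emph{$w$-family} if $|\cY|\le2n$, every member
has a leader, and at most $w$ members have the same leader. Leaders play a
role similar to the partial identifiers of \citet{wy12}.

The next lemma is the main new step. The statistic for a pattern $y$ with
leader $b_t$ tests for a one at $b_t$ and for zeros at
$b_1,\dots,b_{t-1}$. A pattern $x$ disturbs it only if $x_{b_t}=1$. If
this is the $(j+1)$-st one of $x$ along $K$, then Lemma~\ref{lem:zero}(b)
damps the disturbance by $j^{-2}$. Each $j$ occurs only once, so the total
disturbance caused by $x$ is bounded independently of $n$. For acyclic
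graphs a constant $k$ therefore suffices. Making every single disturbance
smaller than $\varepsilon$ in this way would take $k$ of order $\log n$,
and $\Lambda$ would become a power of $n$ that depends on $\mu$.

\begin{lem}\label{lem:leader}
There is a constant $C_1$ such that every $w$-family $\cY$ has statistics
$T_y$, $y\in\cY$, depending only on the actions in $J$, with the following
properties.
\begin{enumerate}
\item[(a)] $\E_xT_y=0$ if $x$ has no leader.
\item[(b)] The matrix $G=(\E_xT_y)_{y,x\in\cY}$ satisfies
$\|Gv\|_1\ge\|v\|_1/8$ for all $v$.
\item[(c)] If $|u_y|\le16$ for all $y$, and $x$ lies in $\cY$ or has no
leader, then
\[
\E_x\Big(\sum_{y\in\cY}u_yT_y\Big)^2\ \le\ \sigma_w^2:=
n\exp\big(C_1\sqrt{\log n\,\log w}\,\big).
\]
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:weight}
Let $\cY$ be a given $w$-family. Suppose that the restriction to $J$ of
each column of $\Gamma$ lies in $\cY$ or has no leader. For $y\in\cY$ and
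$0<\eta<1$ one can compute an estimate $\hat\omega(y)$ with
\[
\PP\big(|\hat\omega(y)-\omega(y)|\ge\varepsilon/2\big)\ \le\
\eta+2\exp\Big(-\frac{m\varepsilon^2}{75\sigma_w^2}\Big).
\]
The time is polynomial in $n,m,1/\varepsilon,\log(1/\eta)$. If
$w=n^{o(1)}$ and $n$ is large, the degree of the polynomial is an absolute
constant.
\end{lem}

\paragraph{Probing an action}
The search maintains a list $K$ of actions, a set $\mathcal P$ of columns
found so far, and a bound $p$. Initially $K$ and $\mathcal P$ are empty and
$p=1$. A \emph{probe} of an action $b\notin K$ looks for the columns that
have leader $b$ with respect to the list $(K,b)$. It grows them one
coordinate at a time, as in \citet{drwy12}.
\begin{enumerate}
\item Put $J=K\cup\{b\}$. The only candidate is the pattern $\{b\}$ on $J$.
\item Let $\cY$ consist of the candidates and the restrictions to $J$ of
the members of $\mathcal P$. Estimate the weight of each candidate by
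Lemma~\ref{lem:weight}, with the list $(K,b)$, $w=2p$ and
$\eta=\delta/(8n^4)$. A candidate survives if its estimate is at least
$\varepsilon/2$.
\item If more than $p$ candidates survive, abandon the probe. Otherwise,
if $J=\act$, the probe succeeds. In the remaining case add one action to
$J$, take the two extensions of each survivor as the new candidates, and
return to step~2.
\end{enumerate}

\paragraph{The search}
In each round, probe the actions outside $K$ until a probe succeeds.
Append that action to $K$ and add its survivors, possibly none, to
$\mathcal P$. If all probes are abandoned, increase $p$ by one. Stop when
$K$ contains all actions. If then $|\mathcal P|=n$, use bipartite matching
to assign to the actions $a$ distinct patterns $x^a\in\mathcal P$ with
$a\in x^a$, and return the graph with columns $x^a$. All arbitrary choices
follow a fixed rule. The search gives up if $p>n$ or $|\cY|>2n$, or if no
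matching exists.

\section{Discussion}

The identifiability of the actions graph up to reversals does not depend
on consistent data. Any fixed positive signal suffices. With balanced
coverage and limited feedback, the number of observables needed is cubic
in the number of actions, up to a factor $n^{o(1)}$.

\paragraph{Transitivity}
Corollary~\ref{cor} measures the cost of passing from transitively closed
graphs to all acyclic graphs: it is a factor $n^{1+o(1)}$ in the number of
observables. The two graphs in the proof of Theorem~\ref{thm:lower}(a)
differ in one edge, and exactly one of them is transitively closed. Merely
testing transitivity therefore already needs a cubic number of
observables.

\paragraph{Limitations}
We recover the graph but not the individual attachments, which in general
remain uncertain at fixed noise. The error rates must be known. The
constant $C$ in our proof is large, and we make no claim about performance
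on screens of present size.

\paragraph{Open questions}
For acyclic graphs our upper and lower bounds differ by a factor
$\exp(O(\sqrt{\log n}))$, and we do not know whether it can be removed. If
$q$ is a fixed power of $n$, Theorem~\ref{thm:main} gives a polynomial
bound whose exponent depends on $\mu$, as does the theorem of
\citet{dst16}. Theorem~\ref{thm:lower}(c) shows that such a dependence is
necessary, but does not determine the exponent.

\section*{Appendix: Proofs of Theorems}

We use the inequalities of Hoeffding, Bernstein, Pinsker and Fano in their
standard forms. The proofs of Lemmas~\ref{lem:clone}--\ref{lem:weight} do
not use the two theorems.

\paragraph{Theorem~\ref{thm:main}}
\emph{Under \eqref{eq:main}, the search finds the columns of $\Gamma$, and
hence $\Gamma$ up to reversals when these columns are distinct.}

\begin{proof}
Consider first the \emph{ideal run}, in which every estimate is replaced by
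the true weight. This run is deterministic. We claim that between rounds
$\mathcal P$ is the set of columns with a leader in $K$, and that at most
$p$ of them have the same leader.

The claim holds at the start. Assume it, and consider a probe of $b$. By
induction on $|J|$, the candidates have leader $b$ and include the
restrictions to $J$ of all columns with leader $b$. The survivors are
exactly these restrictions. Thus the probe succeeds if and only if at most
$p$ distinct columns have leader $b$, and it then returns them. This
proves the claim.

The same argument verifies the hypotheses of Lemma~\ref{lem:weight} at
every step. A column with a leader in $K$ lies in $\mathcal P$, and a
column with leader $b$ restricts to a candidate. There are at most $2p$
candidates. Members of $\mathcal P$ and survivors come from different
columns, so $|\cY|\le2n$.

Next we show that $p$ never exceeds $q$. Take an order as in
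Definition~\ref{def:q}, and let $b$ be the last action outside $K$ in this
order. Suppose that column $a$ has leader $b$ with respect to $(K,b)$. Then
$b\to a$. The column vanishes on $K$ and $\Gamma_{aa}=1$, so $a\notin K$.
Hence $a$ is not later than $b$. There are at most $q$ such actions $a$, so
the probe of $b$ succeeds when $p=q$.

The ideal run therefore ends after at most $n+q\le2n$ rounds. Every column
is nonzero, so $\mathcal P$ is then the set of all columns. A round has at
most $n$ probes, a probe at most $n$ steps, and a step at most $2n$
candidates. In total there are at most $4n^4$ estimates.

Apply Lemma~\ref{lem:weight} to this fixed collection of estimation
problems. If all errors are below $\varepsilon/2$, the actual run makes the
same decisions as the ideal run, because every candidate has weight $0$ or
at least $\varepsilon$. By a union bound this happens with probability at
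least $1-\delta$ as soon as
\[
m\ \ge\ 75\,\sigma_{2q}^2\,\varepsilon^{-2}\log(16n^4/\delta).
\]
This follows from \eqref{eq:main} for a suitable $C$. Since $n$,
$1/\varepsilon$ and $\log(1/\delta)$ are $O(m)$, the claims on the running
time follow from Lemma~\ref{lem:weight}.

The last step is the argument of \citet{tm08}. If the columns are distinct,
a matching exists, namely the one given by $\Gamma$. Any matching yields a
graph $\Gamma'$ with $\Gamma'_{\cdot a}=\Gamma_{\cdot\pi(a)}$ for a
permutation $\pi$, and $\Gamma_{a\pi(a)}=\Gamma'_{aa}=1$. So the disjoint
cycles of $\pi$ are cycles of $\Gamma$, and $\Gamma'$ arises by the
reversals along them. In an acyclic graph the columns are distinct, since
equal columns $a\ne b$ would give $a\to b\to a$, and $\pi$ must be the
identity.
\end{proof}

\paragraph{Theorem~\ref{thm:lower}}
\emph{The bounds on $m^*$ for acyclic graphs, transitively closed graphs
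and graphs of feedback degree at most $q$.}

\begin{proof}
For the lower bounds we let $Q_{sa}$ be independent of $s$, so that the
observables are identically distributed. Densities are taken with respect
to the law of the data of an observable with pattern $0$. The pattern $x$
has density $\prod_{a\in x}\ell_a$, where, under the reference law, the
$\ell_a$ are independent, have mean $1$, and take the values $\kappa$ and
$1/\kappa$. We use that the Kullback--Leibler divergence is at most the
$\chi^2$ divergence.

(a) Put $h=\lfloor(n-2)/2\rfloor\ge n/4$. Choose two actions $a,b$ and two
disjoint sets $A_0,A_1$ of $h$ further actions. Give $c\in A_0$ the parents
$\{b,c\}$ and give $c\in A_1$ the parents $\{a,b,c\}$. In $\Gamma^0$ every
other action is its own only parent. The graph $\Gamma^1$ has the
additional edge $a\to b$. Both graphs are acyclic, and their sets of
columns differ.

In model $i\in\{0,1\}$, use the attachment probability $\varepsilon$ for
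each action outside $A_0\cup A_1$, $\nu$ for each action in $A_i$, and
$\nu+\varepsilon/h$ for each action in $A_{1-i}$. These probabilities sum
to one for
\[
\nu=\frac{1-(n-2h+1)\varepsilon}{2h}\ \ge\ \varepsilon .
\]
Let $f_i$ be the density of one observable in model $i$, and put
$\bar\ell_i=h^{-1}\sum_{c\in A_i}\ell_c$. Then
\[
f_0-f_1=\varepsilon\,\ell_b\big[(1-\bar\ell_0)-\ell_a(1-\bar\ell_1)\big].
\]
The variables $\ell_a,\ell_b,\bar\ell_0,\bar\ell_1$ are independent, and
$1-\bar\ell_i$ has mean $0$ and variance at most $\kappa^{-2}/h$. Hence
$f_0-f_1$ has second moment at most $2\varepsilon^2\kappa^{-6}/h$. No
column has more than three ones, so $f_1\ge\kappa^3$. The $\chi^2$
divergence is thus at most $2\varepsilon^2\kappa^{-9}/h$. A successful
estimator forces the laws of the two data sets to have total variation
distance at least $1/2$. By Pinsker's inequality this requires
$m\chi^2\ge1/2$, which gives $m\ge\kappa^9h/(4\varepsilon^2)$.

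(b) Put $X_{as}=(Y_{as}-(1-\mu)/2)/\mu$. Its conditional mean is $F_{as}$,
and $|X_{as}|,|1-X_{as}|\le1/\mu$. For $a\ne b$, the average of
$X_{bs}(1-X_{as})$ over $s$ has as its expectation the total weight of the
columns that contain $b$ but not $a$. If $a\to b$, this is $0$ by
transitivity. Otherwise it is at least $\varepsilon$, because of column
$b$. By Hoeffding's inequality, thresholding at $\varepsilon/2$ errs for
some pair with probability at most $2n^2\exp(-m\varepsilon^2\mu^4/8)$. This
proves the upper bound.

For the lower bound fix an action $a$. Give every other action the
attachment probability $\varepsilon$, and give the rest to $a$. For the
graph with loops only, the density is at least $\kappa$. Adding one edge
$a\to b$ changes it by $\varepsilon\ell_b(\ell_a-1)$, so the $\chi^2$
divergence is at most $\varepsilon^2\kappa^{-5}$. The resulting $n-1$
graphs are transitively closed and have different sets of columns. Fano's
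inequality gives
\[
m\varepsilon^2\kappa^{-5}\ \ge\ \tfrac34\log(n-1)-\log2\ \ge\
\tfrac14\log n ,
\]
where the last step uses $(n-1)^3\ge16n$ for $n\ge6$.

(c) Choose $d\ge2$ with $2^{d-1}\le q<2^d$. Since $d+2^{d-1}\le2q\le n$,
there are disjoint sets $A$ of $d$ actions and $A'$ of $2^{d-1}$ actions.
Give the actions in $A'$ the parent sets $A'\cup S$, where $S$ runs through
the even subsets of $A$ in $\Gamma^0$ and through the odd subsets in
$\Gamma^1$. Every other action is its own only parent. In each graph the
columns are distinct. Ordering $A'$ last shows that the feedback degrees
are at most $q$.

Attach the observables uniformly. Let $p_0,p_1$ be the laws of one
measurement without and with an effect, so that $\|p_0-p_1\|_1=2\mu$. The
two laws of an observable differ by $1/n$ times the product of
$(p_0-p_1)^{\otimes A}$ and a probability measure on the other coordinates.
Their total variation distance is $(2\mu)^d/(2n)$. By subadditivity over
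the observables, $m\ge n(2\mu)^{-d}\ge n\,q^{\log_2(1/(2\mu))}$.
\end{proof}

\paragraph{Corollary~\ref{cor}}
\emph{The exponent is $2$ for transitively closed graphs, and it is $3$ at
all noise levels exactly when $q_n=n^{o(1)}$.}

\begin{proof}
For large $n$ we have $c/n\le1/(n+1)$. The transitive case is
Theorem~\ref{thm:lower}(b). If $q_n=n^{o(1)}$, and in particular if
$q_n=1$, Theorems~\ref{thm:main} and~\ref{thm:lower}(a) give
$m^*=n^{3+o(1)}$. Otherwise $q_n\ge n^\gamma$ for some $\gamma\in(0,1)$ and
infinitely many $n$. Choose $\mu$ with $\gamma\log_2(1/(2\mu))\ge3$.
Theorem~\ref{thm:lower}(c) with $q=\lceil n^\gamma\rceil$ gives
$m^*\ge n^4$ for infinitely many $n$.
\end{proof}

\paragraph{Lemma~\ref{lem:clone}}
\emph{One measurement yields three independent unbiased copies.}

\begin{proof}
Drop the indices and put $Z=(2Y-\alpha-\beta)/(\beta-\alpha)$. Then
$|Z|\le2/\mu\le B/5$, and the conditional mean of $Z$ is
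$\xi=2F-1\in\{\pm1\}$. Given $Z$, draw signs $(u,v,w)\in\{\pm1\}^3$ with
probabilities
\[
\frac18\Big(1+\frac{uv+uw+vw}{B^2}
+Z\Big(\frac{u+v+w}{B}+\frac{uvw}{B^3}\Big)\Big).
\]
These numbers sum to one. They are positive, since $B\ge10$ makes the outer
bracket at least $1-3/100-4/5$. Averaging over $Z$ turns them into
$\frac18(1+\xi u/B)(1+\xi v/B)(1+\xi w/B)$. So the signs are independent
with mean $\xi/B$. Put $U=(1+Bu)/2$, and likewise for $V$ and $W$.
\end{proof}

\paragraph{Lemma~\ref{lem:zero}}
\emph{There is a statistic that detects the zero pattern and whose second
moment is linear in $N$.}

\begin{proof}
\emph{Coefficients.} We first find numbers $c_0=1,c_1,c_2,\dots$ such that,
for all integers $j\ge1$,
\begin{equation}\label{eq:coef}\tag{A.1}
\Big|\sum_ic_i\binom ji\Big|\le2^{-k}j^{-2},\qquad
\sum_i|c_i|\binom ji\le\exp\big(10\sqrt{kj}\,\big).
\end{equation}
Consider the entire function
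\[
g(t)=\prod_{i=1}^k\Big(1-\frac ti\Big)\cdot
\bigg(\frac{\sin(2\sqrt{t/k})}{2\sqrt{t/k}}\bigg)^{4k}
=\sum_{l\ge0}g_lt^l .
\]
It satisfies $g(0)=1$ and $g(1)=\dots=g(k)=0$. For integers $j>k$,
\[
|g(j)|\le\binom{j-1}{k}\Big(\frac{k^2}{16j^2}\Big)^k
\le\Big(\frac e{16}\Big)^k\Big(\frac kj\Big)^k
\le5^{-k}\frac{k^2}{j^2}\le2^{-k}j^{-2}.
\]
Let $s_{li}\le i^l$ be the number of surjections from an $l$-set onto an
$i$-set, so that $j^l=\sum_is_{li}\binom ji$. Put $c_i=\sum_lg_ls_{li}$.
Then $c_0=1$ and $g(j)=\sum_ic_i\binom ji$, which proves the first
inequality. In particular, $c_i$ is the $i$-th forward difference of $g$ at
$0$. Since $s_{li}\ge0$,
\[
\sum_i|c_i|\binom ji\le\sum_l|g_l|j^l
\le\binom{j+k}k\bigg(\frac{\sinh(2\sqrt{j/k})}{2\sqrt{j/k}}\bigg)^{4k}.
\]
The last factor is at most $\exp(8\sqrt{kj})$, and
\[
\binom{j+k}k=\sum_i\binom ji\binom ki\le\sum_i\frac{(kj)^i}{i!^2}
\le\exp\big(2\sqrt{kj}\,\big).
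\]
This proves \eqref{eq:coef}. Because $B^i\binom{2\rho}i\le\binom{2B\rho}i$,
it follows that
\begin{equation}\label{eq:mass}\tag{A.2}
\sum_{S\subseteq A}|c_{|S|}|\,B^{|S|}\le\Lambda
\qquad\text{for every set $A$ with }|A|\le2\rho .
\end{equation}

\emph{The radius.} Take $C_0=4B^4(6+20\sqrt{2B})^2$. We claim that
\begin{equation}\label{eq:radius}\tag{A.3}
L^2\Lambda^2\exp\big(-j/(2B^2)\big)\le4^{-k}j^{-4}\qquad(j\ge\rho).
\end{equation}
Indeed, $j\ge\rho$ implies $k+\log L\le j/C_0$,
$\sqrt{\rho k}\le j/\sqrt{C_0}$ and $\log j\le\sqrt j\le j/\sqrt{C_0}$.
Therefore
\[
2\log L+k\log4+20\sqrt{2B\rho k}+4\log j
\le\frac{(6+20\sqrt{2B})\,j}{\sqrt{C_0}}=\frac j{2B^2}.
\]

\emph{The statistic.} Put $d=\lceil\log_2(2^k\rho^2\Lambda)\rceil$. Let
$\mathcal D$ consist of the sets of size at most $d$ that are contained in
some $z\in\cZ'\cup\{0\}$ with $|z|\le\rho$. Write $V_S=\prod_{a\in S}V_a$.
Let $\mathcal E$ be the event that $\sum_{a\in z}U_a\le|z|/2$ for all
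$z\in\cZ$ with $|z|>\rho$. Define
\[
\Phi=\sum_{S\in\mathcal D}c_{|S|}V_S,\qquad H=\Phi\,\mathbf 1_{\mathcal E}.
\]
The two factors of $H$ are independent under every $\PP_z$. By $|V_a|\le B$
and \eqref{eq:mass},
\begin{equation}\label{eq:sup}\tag{A.4}
|H|\le\sum_{S\in\mathcal D}|c_{|S|}|\,B^{|S|}\le N\Lambda\le L\Lambda .
\end{equation}

(a) Each $U_a$ ranges over an interval of length $B$. Hoeffding's
inequality and \eqref{eq:radius} give
$\PP_0(\mathcal E^c)\le L\exp(-\rho/(2B^2))\le1/2$. Moreover
$\E_0\Phi=c_0=1$.

(d) For $z\in\cZ$ with $|z|>\rho$, Hoeffding's inequality gives
$\PP_z(\mathcal E)\le\exp(-|z|/(2B^2))$. Combine this with \eqref{eq:sup}
and \eqref{eq:radius}.

(b) For $|z|>\rho$ the claim follows from (d). Let $z\in\cZ'$ and
$1\le j=|z|\le\rho$. Since $\E_zV_S=\mathbf 1\{S\subseteq z\}$, we have
$\E_z\Phi=\sum_{i\le d}c_i\binom ji$. By \eqref{eq:mass}, the omitted terms
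with $i>d$ have total absolute value at most
$B^{-d}\Lambda\le2^{-k}\rho^{-2}$. Now \eqref{eq:coef} gives
$|\E_zH|\le|\E_z\Phi|\le2^{1-k}j^{-2}$.

(c) We have $\E_zV_SV_{S'}=0$ unless $S'\subseteq S\cup z$, since otherwise
the product has an independent factor of mean zero. For $S\in\mathcal D$
and $|z|\le\rho$ we have $|S\cup z|\le2\rho$. Hence, by \eqref{eq:mass} and
\eqref{eq:sup},
\[
\E_zH^2\le\E_z\Phi^2\le\sum_{S\in\mathcal D}|c_{|S|}|B^{|S|}
\sum_{S'\subseteq S\cup z}|c_{|S'|}|B^{|S'|}\le N\Lambda^2.\qedhere
\]
\end{proof}

\paragraph{Lemma~\ref{lem:leader}}
\emph{A $w$-family has a diagonally dominant system of statistics whose
bounded combinations have second moment at most $\sigma_w^2$.}

\begin{proof}
Let $\cY_t$ be the set of members of $\cY$ with leader $b_t$.

\emph{Patterns with the same leader.} Fix $y\in\cY_t$. The members of
$\cY_t$ agree on $b_1,\dots,b_t$, so their restrictions to
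$I=J\setminus\{b_1,\dots,b_t\}$ are distinct. Replace $U_a,V_a$ by
$1-U_a,1-V_a$ for all $a\in y\cap I$. On $I$, this turns their law under
$x$ into their law under the symmetric difference $x\triangle y$. Apply
Lemma~\ref{lem:zero} to the new variables, with
\[
\cZ=\cZ'=\{(x\triangle y)|_I:x\in\cY_t\},\qquad L=w,\qquad
k=\lceil\log_2(32w)\rceil .
\]
We obtain a statistic $\Psi_y$ of $(U_a,V_a)_{a\in I}$ with
\[
\E_y\Psi_y\ge\frac12,\qquad
|\E_x\Psi_y|\le\frac1{16w}\quad(x\in\cY_t\setminus\{y\}),\qquad
|\Psi_y|\le M .
\]
The bound $M$ is the same for all $y$. It is $w^{O(1)}$, because both $k$
and $\rho$ are $O(\log w)$ in this application.

\emph{Patterns with an earlier leader.} Write $x^{<t}$ for the restriction
of $x$ to $\{b_1,\dots,b_{t-1}\}$. For each $t$ apply Lemma~\ref{lem:zero}
on this set of actions, now with $L=2n+1$, $k=\lceil\log_2(64wM)\rceil$ and
\[
\cZ=\{y^{<t}:y\in\cY\}\cup\{0\},\qquad
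\cZ'=\{y^{<t}:y\in\cY,\ y_{b_t}=1\}.
\]
Denote the statistic by $H_t$ and the count by $N_t$. From here on,
$k,\rho,\Lambda$ refer to this application. They do not depend on $t$, and
\begin{equation}\label{eq:sizes}\tag{A.5}
k=O(\log w),\qquad\rho=O(\log n),\qquad
\log\Lambda=O\big(\sqrt{\log n\,\log w}\,\big).
\end{equation}
For $y\in\cY_t$ define $T_y=H_tW_{b_t}\Psi_y$. The three factors use
disjoint sets of actions, so
\begin{equation}\label{eq:factor}\tag{A.6}
\E_xT_y=\E_xH_t\cdot x_{b_t}\cdot\E_x\Psi_y .
\end{equation}
This proves (a). The other two parts rest on one observation.

\begin{quote}
$(*)$ For any pattern $x$, as $t$ runs through the indices with
$x_{b_t}=1$, the sizes $|x^{<t}|$ are $0,1,2,\dots$, without repetition.
\end{quote}

(b) Fix $x\in\cY$. By \eqref{eq:factor} and Lemma~\ref{lem:zero}(a),
$G_{xx}\ge1/4$, and the other patterns $y$ with the same leader as $x$
contribute at most $1/16$ to $\sum_{y\ne x}|G_{yx}|$. Any further nonzero
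entry $G_{yx}$ has $y\in\cY_t$ with $x_{b_t}=1$ and $|x^{<t}|\ge1$. By
$(*)$ and Lemma~\ref{lem:zero}(b), these entries contribute at most
\[
wM\sum_{j\ge1}2^{1-k}j^{-2}\le4wM\,2^{-k}\le\frac1{16}.
\]
Consequently
\[
\|Gv\|_1\ge\sum_x|v_x|\Big(G_{xx}-\sum_{y\ne x}|G_{yx}|\Big)
\ge\frac18\|v\|_1 .
\]

(c) By $(*)$, each $y\in\cY$ has at most $\rho$ indices $t$ with
$y_{b_t}=1$ and $1\le|y^{<t}|\le\rho$. Therefore
\[
\sum_tN_t\le r+\rho\,|\cY|\le3n\rho .
\]
Let $x$ lie in $\cY$ or have no leader. In both cases $x^{<t}$ belongs to
the set $\cZ$ used for $H_t$. Put $h_t=(\E_xH_t^2)^{1/2}$. Parts (c) and
(d) of Lemma~\ref{lem:zero} give $h_t^2\le N_t\Lambda^2$, so
$\sum_th_t^2\le3n\rho\Lambda^2$.

By $(*)$, at most $\rho+1$ indices with $x_{b_t}=1$ have
$|x^{<t}|\le\rho$. Apply the Cauchy--Schwarz inequality to these, and
Lemma~\ref{lem:zero}(d) to the others:
\[
\sum_{t:\,x_{b_t}=1}h_t\le\sqrt{(\rho+1)\,3n\rho\Lambda^2}
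+\sum_{j>\rho}2^{-k}j^{-2}\le3\sqrt n\,\rho\Lambda .
\]

Now write $\sum_yu_yT_y=\sum_tW_{b_t}X_t$ with
$X_t=H_t\sum_{y\in\cY_t}u_y\Psi_y$. Then $|X_t|\le16wM|H_t|$. The $X_t$
depend only on the copies $U$ and $V$. The $W_{b_t}$ are independent of
these and of each other. Conditioning on $(U,V)$ and then using the
triangle inequality in $L^2$, we get
\begin{align*}
\E_x\Big(\sum_tW_{b_t}X_t\Big)^2
&=\sum_t\operatorname{Var}_x(W_{b_t})\,\E_xX_t^2
+\E_x\Big(\sum_{t:\,x_{b_t}=1}X_t\Big)^2\\
&\le(16wM)^2\big(3B^2\rho+9\rho^2\big)\,n\Lambda^2 .
\end{align*}
We have $wM=w^{O(1)}$ and $\log2\le\log w\le2\log n$. Together with
\eqref{eq:sizes}, this bounds the right side by
$n\exp(O(\sqrt{\log n\,\log w}))$.
\end{proof}

\paragraph{Lemma~\ref{lem:weight}}
\emph{The weights of a $w$-family can be estimated to within
$\varepsilon/2$ in polynomial time.}

\begin{proof}
The laws $\PP_x$ are known, so we can approximate $G$ by simulation,
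independently of the data. We have $|T_y|\le(2n+1)\Lambda BM$. By
Hoeffding's inequality, $O(n^4\Lambda^2M^2\varepsilon^{-2}\log(n/\eta))$
draws per entry give a matrix $\hat G$ all of whose entries are within
$\varepsilon/(256n)$ of those of $G$, with probability at least $1-\eta$.
Fix such a matrix.

In the operator norm on $\ell^1$ we have
$\|\hat G-G\|\le\varepsilon/128\le1/16$. By Lemma~\ref{lem:leader}(b),
$\hat G$ is invertible and $\|\hat G^{-1}\|\le16$. Put
\[
T=\sum_{y'\in\cY}(\hat G^{-1})_{yy'}\,T_{y'} .
\]
For $x\in\cY$, the mean $\E_xT=(\hat G^{-1}G)_{yx}$ differs from
$\mathbf 1\{x=y\}$ by at most $\|\hat G^{-1}(G-\hat G)\|\le\varepsilon/8$.
For $x$ without a leader it is $0$. In both cases $\E_xT^2\le\sigma_w^2$ by
Lemma~\ref{lem:leader}(c). These cases cover the restrictions to $J$ of all
patterns in the model.

Let $\bar T=T\,\mathbf 1\{|T|\le8\sigma_w^2/\varepsilon\}$. Truncation
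changes each of these means by at most $\varepsilon/8$. Define
$\hat\omega(y)$ as the average of $\bar T$ over the $m$ observables. Its
bias is at most $\varepsilon/4$. The summands are independent, have
variance at most $\sigma_w^2$, and deviate from their means by at most
$16\sigma_w^2/\varepsilon$. Bernstein's inequality gives
\[
\PP\Big(|\hat\omega(y)-\E\hat\omega(y)|\ge\frac\varepsilon4\Big)
\le2\exp\Big(-\frac{m\varepsilon^2/16}{2\sigma_w^2+8\sigma_w^2/3}\Big)
\le2\exp\Big(-\frac{m\varepsilon^2}{75\sigma_w^2}\Big).
\]

It remains to count operations. Each statistic from Lemma~\ref{lem:zero}
involves at most $L\le2n+1$ linear inequalities and at most
$L\sum_{i\le d}\binom\rho i$ monomials. The total time is therefore a
polynomial of absolute degree in $n$, $m$, $1/\varepsilon$, $\log(1/\eta)$,
$M$, $\Lambda$ and $\sum_{i\le d}\binom\rho i$. In both applications of the
lemma $\rho=O(\log n)$, so the last three quantities are $n^{O(1)}$. If
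$w=n^{o(1)}$, then $k$, $\log\Lambda$ and $d$ are $o(\log n)$ in both
applications, and the three quantities are $n^{o(1)}$.
\end{proof}

\end{document}
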